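# The cost of Until in QCTL and in its QBF encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantified CTL (QCTL) adds propositional quantifiers to CTL. To reduce its model-checking problem to QBF, Hossain and Laroussinie remove the Until modalities of a prenex formula. They pay either one more block of quantifiers, or bit vectors whose length depends on the model. We prove that, in the structure semantics, such a price must be paid at every level of quantifier alternation.

For prenex formulas with any fixed number $k$ of blocks, EU cannot be expressed with EX and EF. One AU cannot be replaced by any number of EU, and each further AU adds expressive power.

We then consider $k$-block QBF encodings of a fixed $k$-block formula over graphs of treewidth $w$, with the labelling of the graph kept as free variables. The optimal worst-case treewidth of such encodings is $\Theta(w\log w)$ for every $k$. For formulas without AU and $k\ge2$, it drops to $\Theta(w)$, with encodings of size $2^{O(w)}$ per state. None of the lower bounds uses a complexity assumption.

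## 1 Introduction

The temporal logic CTL [5] specifies properties of finite-state systems. Its Until modalities are least fixpoints: EU speaks of reachability, and AU of the absence of cycles. QCTL adds quantifiers over atomic propositions. In the *structure semantics*, which we use throughout, they range over the labellings of the Kripke structure. The logic is then as expressive as monadic second-order logic, and Until can be defined from quantifiers and the simpler modalities EX and EF [14].

Hossain and Laroussinie [12] rely on this to reduce QCTL model-checking to QBF. Two of their reductions produce prenex formulas:

- The reduction PNF checks all the least fixpoints with one universal proposition. This costs a quantifier alternation.
- The reduction FBV avoids the alternation by guessing distances in bit vectors. The transformed formula then depends on the size of the model.

Both reductions handle EU and AU in the same way. We ask whether one can avoid both costs, and whether the two modalities really cost the same.

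For a single existential block, the first question is classical. Connectivity and directed reachability are not in monadic NP [8, 1], and Kari and Moore [13] obtain a similar result for acyclicity by counting permutations. These results leave open whether the alternations already present in a formula can absorb its fixpoints. Matz, Schweikardt and Thomas [16] proved that the monadic alternation hierarchy is strict, and Reiter [19] transferred this to modal logic, but their formulas contain no fixpoints. In the tree semantics, the QCTL hierarchy collapses to two blocks [7, 15].

Our first result (Theorem 2) is that no number of alternations absorbs Until. Between the Until-free prenex formulas with $k$ blocks and those with $k+1$ blocks lies an infinite strict hierarchy. Its first step is EU, and its other steps count the AU modalities. Moreover, a $k$-block formula with one AU can escape the whole $k$-th level of the monadic hierarchy, on graphs of degree 4 (Proposition 8).

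Our second result (Theorem 9) concerns arbitrary prenex QBF encodings, which may depend on the graph but keep its labelling as free variables. We measure their treewidth, which together with the number of blocks governs the cost of solving them by dynamic programming [4, 10]. For logic programs of treewidth $w$, Hecher [11] gives SAT encodings of treewidth $O(w\log w)$, and he shows under the Exponential Time Hypothesis that the logarithm is needed. We prove unconditionally, for every $k$, that AU forces this logarithm when the number of blocks is preserved. For EU, in contrast, the logarithm can be removed as soon as $k\ge2$, with size exponential in $w$ and linear in the number of states.

Several ingredients come from earlier work. We compare towers of exponentials as in [16] (see also [3]), and our nested comparison of words goes back to Stockmeyer [20]. Communication arguments bound the width of CNF encodings in [17]. Ranks and determinants are applied to connectivity in [18, 2]. Our two encodings use the local orders of [11] and the pointers of [10].

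Section 2 gives the definitions and our counting tool. Section 3 proves the hierarchy, and Section 4 studies QBF encodings.

## 2 Definitions

We write $\log$ for the binary logarithm, $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

### 2.1 Kripke structures and QCTL

A *graph* $G=(V,E,x_0)$ is finite and directed, has an initial state $x_0$, and gives every state a successor. Its degree and treewidth are those of the underlying undirected graph. A *Kripke structure* is a graph whose states are labelled with sets of atomic propositions.

**Definition 1.** QCTL formulas are given by
$$\varphi,\psi ::= \top\mid p\mid\neg\varphi\mid\varphi\vee\psi\mid \mathsf{EX}\varphi\mid \mathsf E\varphi\mathsf U\psi\mid \mathsf A\varphi\mathsf U\psi\mid\exists p.\varphi .$$

The CTL operators have their usual meaning, and $\exists p.\varphi$ holds if $\varphi$ holds after some relabelling of the states by $p$. We abbreviate $\mathsf{EF}\varphi=\mathsf E\top\mathsf U\varphi$, $\mathsf{AF}\varphi=\mathsf A\top\mathsf U\varphi$, $\mathsf{AX}=\neg\mathsf{EX}\neg$, $\mathsf{AG}=\neg\mathsf{EF}\neg$ and $\forall p=\neg\exists p\neg$. Two formulas are *equivalent* if they agree at the initial state of every Kripke structure.

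A *$k$-block formula* consists of $k$ alternating, possibly empty, blocks of quantifiers followed by a CTL formula, its *matrix*. It is *Until-free* if its only modalities are EX, EF and their duals, nested in any way.

**Definition 2.** $\mathrm{EQ}^k\mathrm{CTL}$ is the set of $k$-block formulas whose first block is existential. Its fragment $\Sigma_k^{\mathrm{XF}}$ contains the Until-free formulas. Its fragment $\Sigma_k^u$ contains the formulas with at most $u$ distinct AU-subformulas, with no restriction on EU.

We use one result on QCTL [12, Section 3.4]:

> **(PNF)** Every CTL formula is equivalent to a formula $\exists\kappa_1\dots\exists\kappa_m\forall\chi.\psi$, where $\psi$ is an Until-free CTL formula.

### 2.2 QBF encodings

Fix a graph $G$. A labelling is described by Boolean variables $p^x$, one for each proposition $p$ and state $x$. The truth value of $\Phi$ at $x_0$ is a Boolean function $[\Phi]_G$ of the variables of its free propositions. A quantifier $\exists p$ acts on such functions as $\exists (p^x)_{x\in V}$.

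**Definition 3.** An *encoding* of $\Phi$ on $G$ is a prenex QBF that computes $[\Phi]_G$. Its matrix is a circuit with gates of fan-in at most 2 and one node per variable. Its *size* and *treewidth* are those of this circuit.

The reductions PNF and FBV give encodings when the free propositions are translated into variables instead of constants. Some convention of this kind is needed for unconditional lower bounds, since a fully labelled instance is equivalent to a constant.

### 2.3 Counting rows

Let $f$ be a Boolean function and $Y$ a set of variables. We say that Alice owns $Y$ and that Bob owns the other variables. We view $f$ as a matrix, with a row for each assignment of Alice and a column for each assignment of Bob.

We write $\mathrm{rows}_Y(f)$ for the number of distinct rows, and $\mathrm{rk}_Y(f)$ for the rank over $\mathbb F_2$. A *rectangle* is the conjunction of a function of Alice's variables and a function of Bob's. For a set $A$ of states, $\mathrm{rows}_A$ refers to the case where Alice owns the $p^x$ with $x\in A$.

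**Lemma 1.** *Let $Z$ be any set of variables.*

1. *Fixing variables does not increase the number of rows. A Boolean combination of $f_1,\dots,f_c$ has at most $\prod_i\mathrm{rows}_Y(f_i)$ rows.*
2. *The functions $\exists Z.f$ and $\forall Z.f$ have at most $2^{\mathrm{rows}_Y(f)}$ rows.*
3. *If $f$ is a disjunction of $c$ rectangles, then $\exists Z.f$ has at most $2^c$ rows.*
4. *If $\mathrm{rk}_Y(f)\le r$, then $\exists Z.f$ has at most $2^{r^2}$ rows.*

**Proof.** Item 1 is immediate. Let $\alpha$ assign Alice's variables outside $Z$, and let $R_\alpha$ be the set of rows of $f$ at the extensions of $\alpha$. The rows of $\exists Z.f$ and $\forall Z.f$ at $\alpha$ depend only on $R_\alpha$, which gives item 2.

In item 3, the row depends only on the set of rectangles whose Alice part holds for some extension of $\alpha$.

For item 4, a coordinate is nonzero in some vector of $R_\alpha$ iff it is nonzero in some vector of the span of $R_\alpha$. So the row depends only on this span, and $\mathbb F_2^r$ has at most $2^{r^2}$ subspaces. ∎

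## 3 Eliminating Until in QCTL

### 3.1 Overview

We write $L<L'$ when every formula of $L$ has an equivalent in $L'$, but not conversely.

**Theorem 2.** *For every $k\ge1$,*
$$\Sigma_k^{\mathrm{XF}}<\Sigma_k^0<\Sigma_k^1<\Sigma_k^2<\dots<\mathrm{EQ}^k\mathrm{CTL}<\Sigma_{k+1}^{\mathrm{XF}} .$$
*Each separation has a witness that is not equivalent to any Boolean combination of formulas of the smaller fragment.*

Thus the extra block of PNF is necessary at every level. A transformation that preserves the number of blocks must depend on the model, as FBV does.

For one existential block, this dependence is easy to quantify. On models with $N$ states, FBV multiplies the size of the formula by $O(N\log N)$. A simple form of the edge-deletion argument of [1] shows that the factor $N$ cannot be removed.

**Proposition 3.** *If a formula of $\Sigma_1^{\mathrm{XF}}$ agrees with $\mathsf Ep\mathsf Uq$ on all structures with $N\ge3$ states, then it has at least $N-2$ distinct EX-subformulas.*

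**Proof.** Take states $v_1,\dots,v_{N-1}$, all labelled $p$, with $q$ at $v_{N-1}$ only and an edge $v_i\to v_j$ whenever $j\le i+1$. Add an unlabelled state with edges to and from every $v_i$. The formula holds at $v_1$, and we fix a labelling that witnesses its quantifiers.

For each subformula $\mathsf{EX}\theta$, record the least $j$ such that $v_j\models\theta$, if there is one. With fewer than $N-2$ such subformulas, some $j\in\{2,\dots,N-1\}$ is not recorded. Delete the edge $v_{j-1}\to v_j$.

By induction, no subformula of the matrix changes its value at any state. For EF, the graph is still strongly connected. For $\mathsf{EX}\theta$, if $v_j\models\theta$, then an earlier state satisfies $\theta$ and is still a successor of $v_{j-1}$. But $\mathsf Ep\mathsf Uq$ now fails at $v_1$. ∎

To prove Theorem 2, we first bound the number of rows of a formula, and then build formulas with many rows.

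### 3.2 Certificates for the Until operators

Fix a graph $G$ and a CTL formula $\psi$ with $m$ subformulas, $u$ of which are AU-formulas. We introduce a variable $\theta^x$ for each subformula $\theta$ and state $x$; for a proposition, this is the labelling variable. For each EU-subformula $\theta$ and each edge, a further variable tells whether the edge is *selected* for $\theta$.

Let $\theta$ be $\mathsf E\varphi_1\mathsf U\varphi_2$ or $\mathsf A\varphi_1\mathsf U\varphi_2$. A state $x$ is *pending* for $\theta$ if $\theta^x=1$ and $\varphi_2^x=0$. For EU, let $H_\theta$ be the set of selected edges. For AU, let $H_\theta$ be the set of edges between pending states. The function $g$ is the conjunction of three conditions.

- **(C1)** We have $\psi^{x_0}=1$, and the variables obey the one-step semantics of $\top,\neg,\vee$ and EX. For an EU-subformula $\theta$, they obey $\theta^x=\varphi_2^x\vee(\varphi_1^x\wedge\bigvee_{x\to y}\theta^y)$. For AU, they obey the same law with $\bigwedge_{x\to y}$.
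- **(C2)** For each EU-subformula $\theta$, every pending state has exactly one outgoing selected edge, and the other states have none. Every selected edge ends in a state $y$ with $\theta^y=1$.
- **(C3)** Every $H_\theta$ is acyclic.

**Lemma 4.** *A labelling satisfies $\psi$ at $x_0$ iff it extends to an assignment satisfying $g$.*

**Proof.** If $\psi$ holds, give each $\theta^x$ its true value. For EU, select at each pending state the first edge of a shortest witnessing path. For AU, a cycle of pending states would give a path that never meets $\varphi_2$, so there is none.

Conversely, we show by induction on $\theta$ that $\theta^x$ is the truth value of $\theta$ at $x$. Only Until needs an argument. By (C1), the set $M=\{x:\theta^x=1\}$ is a fixpoint of the expansion law, so it contains all the states satisfying $\theta$. A non-pending state of $M$ satisfies $\varphi_2$. A pending state satisfies $\varphi_1$, and its selected successor (for EU) or all its successors (for AU) lie in $M$. Induction along the acyclic relation $H_\theta$ shows that all of $M$ satisfies $\theta$. ∎

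Let $A\subseteq V$. Its *border* $B$ is the set of states outside $A$ that have an edge to or from $A$. Alice owns the states of $A$, the edges with an end in $A$, and all their variables. Bob owns the rest.

The next lemma is the point where the two Until modalities behave differently.

**Lemma 5.** *Let $\nu=|B|$. Then $g$ is a disjunction of at most $(\nu!)^u$ functions, each of rank at most $2^{6m\nu}$.*

**Proof.** *The AU-subformulas.* A set $H$ of edges is acyclic iff there is a strict linear order $\prec$ on $B$ such that both of the following are acyclic: the union of $\prec$ with Alice's edges in $H$, and the union of $\prec$ with Bob's edges in $H$.

Indeed, if $H$ is acyclic, restrict a topological order to $B$. Conversely, given $\prec$, a cycle of $H$ must use edges of both players. It splits into paths between border states, each owned by one player. Each of these paths increases for $\prec$, which is impossible.

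Fix one such order for each AU-subformula, and replace its condition (C3) by the two conditions above. This gives $(\nu!)^u$ functions whose disjunction is $g$. Let $g'$ be one of them.

*Signatures.* The signature of an assignment of Bob is the list of the values $\theta^x$ for $x\in B$. The signature of an assignment of Alice records, for each $x\in B$ and each subformula $\theta$:

- the disjunction and the conjunction of the $\theta^y$ over the successors $y\in A$ of $x$;
- if $\theta$ is an EU-formula, whether $0$, $1$ or more selected edges go from $x$ into $A$.

The pairs of signatures divide the matrix of $g'$ into at most $2^{m\nu}\cdot12^{m\nu}$ submatrices. It suffices to show that each has rank at most $2^{m\nu}$.

On such a submatrix, (C1), (C2) and the conditions for AU form a rectangle: each player checks his or her own states and edges, using the other's signature. We add to this rectangle the requirement that, for each EU-subformula, neither player's selected edges contain a cycle. Outside the rectangle, $g'$ is zero.

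*The EU-subformulas.* Work inside the rectangle, and fix an EU-subformula $\theta$. Every state has at most one outgoing selected edge. For $x\in B$, let $F(x)$ be the next border state met by following selected edges from $x$, if there is one. Then $H_\theta$ is acyclic iff the partial map $F$ has no cycle.

View $F$ as a $\nu\times\nu$ matrix over $\mathbb F_2$. If it has no cycle, it is nilpotent and $\det(I+F)=1$. If it has a cycle, the corresponding rows of $I+F$ sum to zero. So the truth value of (C3) for $\theta$ is exactly $\det(I+F)$.

Let $B'$ be the set of border states whose selected edge enters $A$. It is fixed by Alice's signature. The rows of $I+F$ indexed by $B'$ depend only on Alice, and the other rows only on Bob. Laplace expansion gives
$$\det(I+F)=\sum_{J\subseteq B,\ |J|=|B'|}\det (I+F)_{B',J}\cdot\det (I+F)_{B\setminus B',\,B\setminus J}.$$
This is a sum of at most $2^\nu$ matrices of rank at most one. Multiplying over all the EU-subformulas gives at most $2^{m\nu}$ such terms. ∎

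**Proposition 6.** *Let $\Psi$ be a $k$-block formula whose matrix has $m$ subformulas, $u$ of which are AU-formulas. If $A$ has a border of size $\nu$, then*
$$\mathrm{rows}_A([\Psi]_G)\le\exp_k\big((\nu!)^u\,2^{12m\nu}\big).$$

**Proof.** By negating $\Psi$ if necessary, assume that its last block is existential. By Lemma 4, this block and the matrix compute a function $\exists Z.g$. By Lemma 5 and items 1 and 4 of Lemma 1, this function has at most $\exp_1((\nu!)^u2^{12m\nu})$ rows. Apply item 2 to each of the other $k-1$ blocks. ∎

### 3.3 Formulas with many rows

We now show how $k$ blocks amplify an equality test on $h$-bit words. The construction must use no additional block and no additional Until.

**The tree.** Let $h\ge3$ and $\delta\ge1$. Put $h_0=h$ and $h_{i+1}=2^{h_i-1}$. By induction, $h_i\ge\exp_i(h-2)+2$.

Let $T$ be a complete binary tree, directed away from its root $x_0$. Its levels of inner nodes are grouped, from the root downwards, into *stages* $k,k-1,\dots,0$:

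- stage $k$ has $h_{k-1}+1$ levels;
- stage $i$ has $h_{i-1}-1$ levels, for $1\le i<k$;
- stage $0$ has $\delta$ levels.

An *$i$-node* is a node on the top level of stage $i$. The $(k-1)$-nodes are called *slots*, and there are $4h_k$ of them. For $1\le i<k$, each $i$-node has $h_i$ descendants that are $(i-1)$-nodes. The *type* of a leaf is its position among the $2^\delta$ leaves below its $0$-node.

We label the inner nodes of stage $i$ by $\mathit{st}_i$, the second children by $\mathit{one}$, and the leaves by $\mathit{leaf}$.

Two tokens, $L$ and $R$, will descend $T$. The proposition $z_s$ marks the nodes visited by token $s$. Each token reads its own set of propositions at the leaves, which we call its *track*.

**Definition 4.** An *equality test* for $T$ consists of:

- a graph $G$ obtained by adding states and edges to $T$, with no new edge leaving an inner node of $T$, together with some fixed labels;
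- a way of *writing* any word of $\{0,1\}^h$ on track $s$ of a $0$-node, by setting the propositions of that track at the leaves below it;
- a CTL formula $\tau$, which may use an auxiliary proposition $c$.

They must have the following property. Suppose that the leaves marked $z_L$ are those below one $0$-node, which carries $a$ on track $L$. Suppose that the leaves marked $z_R$ are those below one $0$-node, which carries $b$ on track $R$. Then $x_0\models\exists c.\tau$ iff $a=b$.

**The formula.** A proposition $d_{i,s}$ gives the direction of token $s$ in stage $i\ge1$. Let $\mathit{Mark}$ be the conjunction, for $s\in\{L,R\}$, of $z_s$ and of the formulas
$$\mathsf{AG}\big(\mathit{st}_i\wedge\neg z_s\Rightarrow\mathsf{AX}\neg z_s\big)\quad(0\le i\le k),\qquad \mathsf{AG}\big(\mathit{st}_0\wedge z_s\Rightarrow\mathsf{AX}z_s\big),$$
$$\mathsf{AG}\Big(\mathit{st}_i\wedge z_s\Rightarrow\big(d_{i,s}\wedge\mathsf{AX}(z_s\Leftrightarrow \mathit{one})\big)\vee\big(\neg d_{i,s}\wedge\mathsf{AX}(z_s\Leftrightarrow\neg \mathit{one})\big)\Big)\quad(1\le i\le k).$$

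For every labelling by the $d_{i,s}$, exactly one marking of $T$ by $z_L,z_R$ satisfies $\mathit{Mark}$. Token $s$ follows its directions to a $0$-node and then marks the whole subtree. In particular, no uniqueness constraint on the quantified propositions is needed.

A free proposition $\mathit{on}$ will be true everywhere except at some slots. Let $\mathit{Ok}=\mathsf{AG}(z_L\vee z_R\Rightarrow \mathit{on})$. Let $Q_i$ be $\exists$ for odd $i$ and $\forall$ for even $i$. We define
$$\Phi_k[\tau]=Q_k\,d_{k,L}d_{k,R}\ \cdots\ Q_1\,d_{1,L}d_{1,R}\ \exists z_Lz_Rc.\ \mathit{Mark}\wedge\begin{cases}\mathit{Ok}\wedge\tau&\text{if $k$ is odd,}\\ (\mathit{Ok}\Rightarrow\tau)&\text{if $k$ is even.}\end{cases}$$
Since $Q_1=\exists$, this formula has $k$ blocks. Apart from $\tau$, it is Until-free.

**Proposition 7.** *Consider an equality test. If $Y$ contains between $h_k$ and $3h_k$ of the $4h_k$ variables $\mathit{on}^x$ with $x$ a slot, then*
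$$\mathrm{rows}_Y\big([\Phi_k[\tau]]_G\big)\ge 2^{h_k}\ge\exp_{k+1}(h-2).$$

**Proof.** For $1\le i<k$, we define inductively how to write a word $a\in\{0,1\}^{h_i}$ at an $i$-node. Index both the letters of $a$ and the $(i-1)$-nodes below this node by the words $j\in\{0,1\}^{h_{i-1}-1}$. On track $L$, write the concatenation $j\,a_j$ at node $j$. On track $R$, write $j\,(1-a_j)$.

Take an $i$-node carrying $a$ on track $L$ and an $i$-node carrying $b$ on track $R$. Then:

> (∗) $a\ne b$ iff the $L$-word of some $(i-1)$-node below the first equals the $R$-word of some $(i-1)$-node below the second.

Let $0\le i<k$. Suppose that the directions of stages $k,\dots,i+1$ lead the tokens, through slots labelled $\mathit{on}$, to $i$-nodes where they read $a$ and $b$. We claim that the rest of the formula holds iff $a=b$ when $i$ is even, and iff $a\neq b$ when $i$ is odd.

For $i=0$, this is the definition of a test. For $i\ge1$, the block $Q_i$ ranges over all pairs of $(i-1)$-nodes below the two current nodes. If $i$ is odd, it asks that some pair carry equal words. If $i$ is even, it asks that every pair carry different words. In both cases the claim follows from (∗).

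The block $Q_k$ ranges over pairs of slots. Hence $\Phi_k[\tau]$ for odd $k$, and its negation for even $k$, says that the $L$-word of some slot labelled $\mathit{on}$ equals the $R$-word of some slot labelled $\mathit{on}$.

Let $M=h_k$. Choose $M$ slots whose variable $\mathit{on}^x$ belongs to Alice, and $M$ whose variable belongs to Bob. Since $2^{h_{k-1}}=2M\ge M+2$, we can choose distinct words $a^1,\dots,a^M,\bot_L,\bot_R$ of length $h_{k-1}$. Write $a^j$ on track $L$ of Alice's $j$-th slot and on track $R$ of Bob's $j$-th slot. Write $\bot_s$ on every remaining track $s$ of a slot.

Fix all the variables accordingly, except the $2M$ chosen ones. Up to negation, the function becomes $\bigvee_{j\le M}(\alpha_j\wedge\beta_j)$, where Alice owns the $\alpha_j$ and Bob the $\beta_j$. This function has $2^M$ rows. ∎

### 3.4 Three equality tests

Let $n\ge8$ be a power of two. In each test, the graph depends on $n$ but the formula does not.

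**A test with EU.** Take $h=n/2$ and $\delta=\log n$, so that the types are $1,\dots,n$. Add an edge from every leaf of type $i$ to every leaf of type at most $i+1$, anywhere in the tree. We call this the *dense graph*.

Label the leaves of types $1$ and $n$ by $\mathit{first}$ and $\mathit{last}$. Track $s$ has one proposition $e_s$. Put
$$\mathit{act}=\mathit{leaf}\wedge\bigvee_s(z_s\wedge e_s),\qquad \tau_E=\mathsf{EF}\big(\mathit{first}\wedge\mathsf E\,\mathit{act}\,\mathsf U\,(\mathit{act}\wedge \mathit{last})\big).$$
Along an edge, the type increases by at most one. So $\tau_E$ holds iff every type has a leaf satisfying $\mathit{act}$.

To write $a$ on track $L$, put $e_L$ at the types $2j-1+a_j$, for $1\le j\le h$. To write $b$ on track $R$, put $e_R$ at the types $2j-b_j$. All types are covered iff $a=b$.

**The sparse graph.** For the other two tests, take $\delta=2\log n$, so that the types are the pairs $(i,j)\in\{1,\dots,n\}^2$. For each $i$, add two trees.

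- The tree $D_i$ is a copy of the proper ancestors of the leaves of types $(i,\cdot)$, directed downwards. Each such leaf receives an edge from the copy of its parent.
- The tree $D'_i$ is a copy of the proper ancestors of the leaves of types $(\cdot,i)$, directed upwards. Each such leaf sends an edge to the copy of its parent.

Identify the roots of $D_i$ and $D'_i$, and call this state *port $i$*. A leaf of type $(i,j)$ thus lies on a path from port $i$ to port $j$. Label all the new states by $\mathit{wire}$, and those of the $D_i$, ports included, by $\mathit{down}$.

Every state is reachable and has a successor, and the degree is at most 4. The treewidth is at most $4n+1$: for each edge of $T$, put its two ends and all their copies in one bag.

**A test with $u\ge1$ modalities AU.** Take the sparse graph with $h=\lfloor u\log n!\rfloor$. Track $s$ has propositions $e_{s,1},\dots,e_{s,u}$. Put
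$$\mathit{act}_r=\mathit{leaf}\wedge\bigvee_s(z_s\wedge e_{s,r}),\qquad \tau_A^u=\bigwedge_{r=1}^u\mathsf{AG}\,\mathsf{AF}\,\neg(\mathit{wire}\vee \mathit{act}_r).$$
The $r$-th conjunct says that no cycle stays within $\mathit{wire}\vee\mathit{act}_r$. Equivalently, the types of the leaves satisfying $\mathit{act}_r$ form an acyclic relation on $\{1,\dots,n\}$.

Fix an injection from $\{0,1\}^h$ to the $u$-tuples of strict linear orders on $\{1,\dots,n\}$. To write a word on track $s$, put $e_{s,r}$ at type $(i,j)$ iff $i$ precedes $j$ in its $r$-th order. The union of two linear orders is acyclic iff they are equal, so this is an equality test.

**An Until-free test.** Take the sparse graph with $h=n$, and put
$$\tau_X=\mathsf{AG}\big(\mathit{down}\Rightarrow(c\wedge\mathsf{AX}c)\vee(\neg c\wedge\mathsf{AX}\neg c)\big)\wedge\bigwedge_s\mathsf{AG}\big(\mathit{leaf}\wedge z_s\Rightarrow(c\Leftrightarrow e_s)\big).$$
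The first conjunct says that, for each $i$, the proposition $c$ takes a single value on $D_i$ and on the leaves of types $(i,\cdot)$. To write $a$ on track $s$, put $e_s$ at type $(i,j)$ iff $a_i=1$. A suitable $c$ exists iff the two words are equal.

### 3.5 Proof of Theorem 2

Only the last inclusion is not syntactic. If the last block of a formula is existential, apply (PNF) to its matrix. Otherwise apply it to the negation of the matrix. In both cases the $\kappa_i$ join the last block, and $\chi$ adds one block.

For the separations, let $A$ consist of the subtree of $T$ at the first child of the root, together with all copies of its nodes. It contains half of the slots, so Proposition 7 applies. In the sparse graph, its border consists of the root and the $n$ ports.

We negate a witness when its first block is universal. Note also that $\exp_k(x)^c\le\exp_k(cx)$ for $x\ge1$ and integers $c\ge 1$. By Lemma 1, a fixed Boolean combination therefore changes the upper bounds below only by a constant factor inside $\exp_k$.

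*Separating $\Sigma_k^{u}$ from $\Sigma_k^{u-1}$.* The formula $\Phi_k[\tau_A^u]$ has $u$ AU-subformulas, and at least $\exp_k((n!)^u/8)$ rows. By Proposition 6, a fixed formula of $\Sigma_k^{u-1}$ has at most $\exp_k((n!)^{u-1}2^{O(n)})$ rows on the same graph. This is smaller for large $n$.

*Separating $\Sigma_{k+1}^{\mathrm{XF}}$ from $\mathrm{EQ}^k\mathrm{CTL}$.* The formula $\Phi_{k+1}[\tau_X]$ is Until-free and has at least $\exp_{k+2}(n-2)$ rows. By Proposition 6, a fixed $k$-block formula has at most $\exp_{k+1}(O(n\log n))$ rows.

*Separating $\Sigma_k^0$ from $\Sigma_k^{\mathrm{XF}}$.* The formula $\Phi_k[\tau_E]$ has no AU, and at least $\exp_k(2^{n/2-2})$ rows on the dense graph. The border is now large, so we need another upper bound.

Let $\psi$ be an Until-free CTL formula with $m$ subformulas. A *guess* gives, for each subformula $\theta$:

- the least type of a leaf of $A$ satisfying $\theta$, or $\infty$;
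- the same for the leaves outside $A$;
- the value of $\theta$ at the first child of the root.

Given a guess, each player can compute values for all subformulas at his or her own states. At a leaf of type $i$, the formula $\mathsf{EX}\theta$ holds iff one of the two types guessed for $\theta$ is at most $i+1$. The formula $\mathsf{EF}\theta$ holds there iff one of them is finite, because the states reachable from a leaf are exactly the leaves. At inner nodes the values are computed from the children upwards. At the root, Bob uses the guessed values for the first child.

Each player checks that the computed values agree with the part of the guess that concerns his or her side. If both checks succeed, induction on subformulas shows that all the values are correct. Moreover, the correct guess passes both checks. Adding Bob's check that $\psi$ holds at the root, we see that $[\psi]_G$ is a disjunction of at most $(2(n+1)^2)^m$ rectangles.

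The same argument applies to $\neg\psi$. By items 3 and 2 of Lemma 1, a fixed Until-free $k$-block formula has at most $\exp_k(n^{O(1)})$ rows. This is again too small for large $n$. ∎

The lower bound for AU survives if the matrix may be any first-order formula. Recall that a *monadic $\Sigma_k$ sentence* has $k$ alternating blocks of set quantifiers, the first existential, followed by a first-order formula. We name the initial state by a unary predicate.

**Proposition 8.** *On structures of degree at most 4, $\Phi_k[\tau_A^1]$ is not equivalent to any Boolean combination of monadic $\Sigma_k$ sentences.*

**Proof.** We use Hanf's theorem in the form of [9]. For a first-order sentence and a degree bound, there are constants $r$ and $t$ with the following property: the truth of the sentence depends only on the number of radius-$r$ neighbourhoods of each isomorphism type, counted up to the threshold $t$.

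Take the sparse graph and the set $A$ above. The row of a first-order sentence is then determined by two pieces of data:

- the labels of the $O(n)$ states of $A$ within distance $2r$ of the border;
- the threshold counts for the states of $A$ at distance more than $r$ from the border.

So the sentence has $2^{O(n)}$ rows. After $k$ blocks and a Boolean combination there are at most $\exp_k(2^{O(n)})$ rows, which is less than $\exp_k(n!/8)$ for large $n$. ∎

## 4 Treewidth of QBF encodings

### 4.1 Overview

An encoding may be tailored to the graph, and need not come from a QCTL formula. This freedom does not remove the cost of AU. From two blocks on, it does remove the cost of EU in treewidth.

**Theorem 9.** *Let $k\ge1$. The constants in the upper bounds depend on the formula.*

1. *On a graph of treewidth at most $w$, with $w\ge2$, every $k$-block formula has a $k$-block encoding of polynomial size and treewidth $O(w\log w)$.*
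2. *If $k\ge2$ and the formula has no AU, it also has a $k$-block encoding of size $2^{O(w)}|V|$ and treewidth $O(w)$.*
3. *For every $u\ge1$ and $w\ge33$, there is a graph of degree at most 4 and treewidth at most $w$ on which every $k$-block encoding of $\Phi_k[\tau_A^u]$, whatever its size, has treewidth $\Omega(uw\log w)$. The same holds for the Until-free formula $\Phi_k[\tau_X]$, with the bound $\Omega(w)$.*

Item 1 is a direct adaptation of [11]. We include it to show that item 3 is tight.

### 4.2 The lower bounds

**Lemma 10.** *Let $f$ be computed by a $k$-block QBF of treewidth $t$, and let $X$ be a set of $4M$ variables of $f$. Some set $Y$ with $M\le|X\cap Y|\le3M$ satisfies $\mathrm{rows}_Y(f)\le\exp_{k+1}(3t+3)$.*

**Proof.** We use the separator property of treewidth [6, Chapter 7]. The nodes of the circuit can be partitioned into $S,S_1,S_2$ such that $|S|\le t+1$, no wire joins $S_1$ and $S_2$, and each $S_i$ contains at most two thirds of $X$.

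Give the variables in $S_1$ to Alice and those in $S_2$ to Bob. Share those in $S$ so that Alice gets between $M$ and $3M$ elements of $X$. This is possible because $|X\cap S_1|\le 3M$ and $|X\cap(S_1\cup S)|\ge M$.

Guess values for the nodes of $S$ and for the operands of its gates, consistently with these gates. There are at most $2^{3t+3}$ guesses. Given one, Alice evaluates $S_1$, and checks the guess on $S_1$ and on her variables in $S$. Bob does the same with $S_2$. Both checks succeed iff the guess is correct.

So the circuit and its negation are both disjunctions of at most $2^{3t+3}$ rectangles. Items 3 and 2 of Lemma 1 conclude. ∎

**Proof of Theorem 9, item 3.** Take the sparse graph, where $n$ is the largest power of two with $4n+1\le w$. Apply Lemma 10 to an encoding of treewidth $t$, with $X$ the set of variables $\mathit{on}^x$ of the slots.

Proposition 7 holds however the other variables are shared, so $3t+3\ge h-2$. It remains to recall that $h=\lfloor u\log n!\rfloor$ for $\tau_A^u$, and $h=n$ for $\tau_X$. ∎

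### 4.3 Encoding based on local orders

For both upper bounds we may assume, by negation, that the last block is existential. By Lemma 4, this block and the matrix compute $\exists Z.g$, where $Z$ contains the variables of the block and of the certificate.

We fix a rooted tree decomposition of width at most $w$, with $O(|V|)$ nodes and at most two children per node. We may assume that each bag is the topmost bag of at most one state.

**Proof of Theorem 9, item 1.** Give each edge its own copy of a bag that contains its ends. Conditions (C1) and (C2) use disjunctions, conjunctions and counts up to 2 over the successors of a state $x$. We accumulate them along the bags that contain $x$, using a constant number of bits per state and bag.

For (C3), and for each Until subformula $\theta$, every bag existentially quantifies a number of $\lceil\log(w+1)\rceil$ bits for each of its states. We require that:

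- the numbers in a bag are distinct;
- adjacent bags order their common states in the same way;
- every edge of $H_\theta$ is increasing in its own bag.

A topological order yields such numbers. Conversely, the orders of the bags extend to one linear order on $V$, by inserting the states bag after bag from the root. So the requirements can be met iff $H_\theta$ is acyclic.

Each requirement is a formula over the $O(w\log w)$ variables of at most two adjacent bags. Without its variables a formula is a tree, so it adds only a constant to the width. We accumulate the conjunction of all conditions along the decomposition, and we put the new variables in the last block. ∎

### 4.4 Encoding based on row spaces

Without AU, we can use the universal block that precedes the last one. It will carry a deterministic computation of $\exists Z.g$, and the last block will only point at an error in this computation.

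**Proof of Theorem 9, item 2.** *Row spaces.* For a node $t$ of the decomposition, let $A_t$ be the set of states whose topmost bag lies in the subtree of $t$. Its border is contained in the bag of $t$.

Let $Y_t$ be Alice's set of variables for $A_t$, as in Lemma 5. For an assignment $\alpha$ of $Y_t$, let $g_\alpha$ be the corresponding row of $g$. By Lemma 5 with $u=0$, these rows span a space $R_t$ of dimension $2^{O(w)}$.

Let $t_1,t_2$ be the children of $t$. A missing child is given the empty set of variables. No edge joins $A_{t_1}$ and $A_{t_2}$, so $Y_t$ is the disjoint union of $Y_{t_1}$, $Y_{t_2}$ and a set $N_t$. The set $N_t$ concerns at most one state and its edges within the bag, so $|N_t|=O(w)$.

For each assignment $\gamma$ of $N_t$, the rule
$$(g_{\alpha_1},g_{\alpha_2})\mapsto g_{\alpha_1\alpha_2\gamma}$$
defines a bilinear map $\Lambda_{t,\gamma}:R_{t_1}\times R_{t_2}\to R_t$. Indeed, a linear relation between rows $g_{\alpha_1}$ remains true after $\alpha_2$ and $\gamma$ are substituted, and symmetrically for the second argument.

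*A deterministic circuit.* Let $\eta$ assign the variables outside $Z$. Let $W_t\subseteq R_t$ be the span of the rows $g_\alpha$ with $\alpha$ compatible with $\eta$. At the root the rows are constants, so $\exists Z.g$ holds iff $W_{\mathrm{root}}\neq0$.

By bilinearity, $W_t$ is spanned by the vectors $\Lambda_{t,\gamma}(v_1,v_2)$, where $\gamma$ is compatible with $\eta$ and $v_i$ ranges over a generating family of $W_{t_i}$. Fix a basis of each $R_t$, and represent $W_t$ by $\dim R_t$ generators. Gaussian elimination computes them from the generators of the children, with a circuit of size $2^{O(w)}$.

We obtain a circuit for $\exists Z.g$ that is divided into parts $C_t$. The part $C_t$ contains the inputs in $N_t\setminus Z$, and its gates read only from $C_t$, $C_{t_1}$ and $C_{t_2}$. Pad every part to $2^\lambda$ nodes, where $\lambda=O(w)$.

*Pointing at an error.* This step uses the pointer technique of [10]. Introduce a variable for each gate, and let $\bar v$ be the list of these variables. An input node keeps its own variable. Introduce also three addresses $a_1,a_2,a_3$ of $\lambda$ bits, common to all parts.

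For each $t$ and each $i\le3$, a binary tree of multiplexers computes the value $\mu_{t,i}$ of the variable at address $a_i$ in $C_t$. The formula $\mathit{Err}_t$ has one disjunct for each gate of $C_t$. This disjunct says that $a_1$ is the address of the gate, that $a_2$ and $a_3$ are the addresses of its operands in their parts, and that the three corresponding values $\mu$ violate the gate. Then
$$\exists Z.g\ \equiv\ \forall\bar v\ \exists a_1a_2a_3.\ \Big(v_{\mathrm{out}}\vee\bigvee_t\mathit{Err}_t\Big).$$
Indeed, some $\mathit{Err}_t$ can be made true exactly when $\bar v$ is not the correct computation. Since $k\ge2$, the quantifiers $\forall\bar v$ merge with the preceding block. The encoding has $k$ blocks and size $2^{O(w)}|V|$.

*Treewidth.* Put $v_{\mathrm{out}}$ and the $3\lambda$ address variables in every bag. The rest of the circuit has constant treewidth, as we now check.

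The three multiplexer trees of a part have the same shape and the same leaves. We decompose them together along this shape, with the three $\mu_{t,i}$ in the top bag. The formula $\mathit{Err}_t$ is a tree apart from the at most nine values $\mu$ of $t$ and its children. Finally, we accumulate the disjunction over $t$ along the original decomposition, and attach these pieces at $t$.

The treewidth is therefore $3\lambda+O(1)=O(w)$. ∎

## 5 Conclusion

In the structure semantics, removing Until from a prenex formula costs exactly one quantifier block in the worst case, at every level. The choice that PNF and FBV offer between an alternation and a dependence on the model is therefore unavoidable.

The two Until modalities nevertheless have different costs. Across a border of $\nu$ states, AU can compare $\nu!$ linear orders, whereas EU reduces to a determinant of rank $2^{O(\nu)}$. This gap separates them in expressive power. From two blocks on, it also separates the treewidths of their encodings.

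Three questions remain open.

- Our separation of $\Sigma_k^0$ from $\Sigma_k^{\mathrm{XF}}$ uses dense graphs. We do not know whether it holds on graphs of bounded degree when $k\ge2$.
- We do not know whether treewidth $O(w)$ can be reached for EU with encodings of polynomial size.
- Theorem 9 does not determine the optimal treewidth for EU with one block. There the relevant measure is nondeterministic communication, which for connectivity exceeds the logarithm of the rank [18].
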